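\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loj}{\L ojasiewicz}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Step Size Threshold of Stochastic Zeroth-order Gradient Descent at Degenerate Minima, and a Speedup Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the step size at which Stochastic Zeroth-order Gradient Descent (SZGD) stops converging to a degenerate minimizer, and we show that larger steps can approach the minimizer faster. The iteration is
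\[ x_{t+1}=x_t-\eta\,\widehat\nabla f(x_t), \]
where $\eta$ is constant and $\widehat\nabla f$ uses central differences along $k<n$ random orthonormal directions in $\R^n$, with a granularity that is halved at each step. Suppose that the Hessian at a critical point $x^*$ is positive semidefinite, nonzero and singular. Let $\eta_1$ be the step size at which the \emph{first} moment of the linearized iteration begins to grow. At $\eta_1$, mean-square stability has already been lost, while the quadratic model still converges almost surely.

If $\eta<\eta_1$, and $x^*$ is a strict minimizer with \Loj{} exponent $\theta$ near which $f$ is $C^3$ and convex, then SZGD converges locally with high probability, at rate $t^{\frac{1-\theta}{1-2\theta}+o(1)}$. If $\eta>\eta_1$, then for every $C^2$ objective and every $x_0\ne x^*$, convergence to $x^*$ has probability zero.

The best iterate can nevertheless improve. Let $f$ be convex, Lipschitz and smooth, with one direction of uniformly low curvature. Put $p=\frac1{1-\theta}$, let $d$ be the corank of the Hessian, and suppose that the linearized iteration has tail index $\alpha\in(0,1)$. Then SZGD comes within $\rho$ of $x^*$ in at most $\rho^{-\max\{d-\alpha,\,\alpha(p-2)\}-o(1)}$ expected steps, whereas the \Loj{} rate gives $\rho^{-(p-2)}$. On an explicit function with a quartic minimum, the best optimality gap is at most $t^{-6+o(1)}$, against $t^{-2}$ for gradient descent.
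\end{abstract}

\section{Introduction}

Zeroth-order methods minimize a function from its values alone. The simplest of them estimates the gradient along a few random directions and takes a gradient step. Its behavior depends above all on the step size, and recent experiments show that in deep learning it runs close to the boundary of stability \cite{song}.

\Loj{} functions \cite{loj} form the standard class for studying minimizers that may be degenerate. Wang and Feng \cite{wf} studied the iteration
\begin{equation}\label{eq:szgd}
x_{t+1}=x_t-\frac{\eta n}{k}\sum_{i=1}^k\frac{f(x_t+\delta_tv_{t,i})-f(x_t-\delta_tv_{t,i})}{2\delta_t}\,v_{t,i},\qquad \delta_t=2^{-t}\delta_0,
\end{equation}
on this class. Here the orthonormal frames $V_t=[v_{t,1},\dots,v_{t,k}]$ are independent and uniformly distributed, and the method is called Stochastic Zeroth-order Gradient Descent (SZGD). For $L$-smooth $f$ with exponent $\theta>\frac12$, and for $\eta<\frac{2k}{nL}$, they give the rate $t^{\frac{1-\theta}{1-2\theta}}$ for the iterates and $t^{\frac1{1-2\theta}}$ for the function values. These are the rates of deterministic descent \cite{ab}. In one of their experiments, on a nonsmooth function, the random estimator does better than the exact gradient.

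This leaves two questions. How large may the step be at a degenerate minimizer? Can the randomness of the estimator improve the rate? The two answers turn out to come from one mechanism. Throughout, $\eta$ is constant and $k<n$.

\subsubsection*{The Step Size Threshold}

Let the Hessian $H$ at a critical point $x^*$ be positive semidefinite, nonzero and singular. Let $\Lambda(s)$ be the exponential growth rate of the $s$-th moment of the gradient when SZGD is run on the quadratic model $\frac12\ip{x}{Hx}$. The two usual stability criteria are $\Lambda(2)<0$ (mean square) and $\Lambda(s)<0$ for some small $s>0$ (almost sure). Neither decides convergence to a degenerate minimizer. There is a unique step size $\eta_1$ with $\Lambda(1)=0$, and Theorem \ref{thm:threshold} shows the following.
\begin{itemize}[leftmargin=*]
\item Let $\eta<\eta_1$, and let $x^*$ be a $C^3$ strict local minimizer with \Loj{} exponent $\theta$. Assume that $f$ is convex near $x^*$, or that $x^*$ is regular (Definition \ref{def:regular}). Then SZGD, started near $x^*$ with small $\delta_0$, converges with probability close to one, and $|x_t-x^*|\le t^{\frac{1-\theta}{1-2\theta}+o(1)}$.
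\item Let $\eta>\eta_1$, and let $f$ be $C^2$ near $x^*$. Then $\Pr(x_t\to x^*)=0$ for every $x_0\neq x^*$. This remains true when the Hessian is only close to $H$, even if it is positive definite.
\end{itemize}
Just above $\eta_1$, SZGD still converges linearly on the quadratic model. Adding a quartic term that makes the minimizer unique therefore destroys convergence.

\subsubsection*{A Speedup Beyond the Threshold}

Write $p=\frac1{1-\theta}$ and $d=\dim\ker H$. The \Loj{} rates are then $t^{-1/(p-2)}$ and $t^{-p/(p-2)}$. For each $\alpha\in(0,1)$, some $\eta>\eta_1$ satisfies $\Lambda(\alpha)=0$. Put $\kappa=\max\{d-\alpha,\alpha(p-2)\}$. Theorem \ref{thm:fast} concerns this step size and convex, Lipschitz, smooth functions whose curvature along one fixed direction stays below $\frac{2k}{n\eta}$.
\begin{itemize}[leftmargin=*]
\item From every starting point, $\min_{u\le t}|x_u-x^*|\le t^{-1/\kappa+o(1)}$ almost surely. This beats the \Loj{} rate whenever $d\le p-2$.
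\item At a regular minimizer of order $p$, the best optimality gap is at most $t^{-p/\kappa+o(1)}$. If $d<p-1$, the choice $\alpha=\frac d{p-1}$ multiplies the \Loj{} exponent of the rate by $\frac{p-1}{d}$. If $2d<p-1$, the result exceeds the exponent $\frac{2p}{p-2}$ of Nesterov-type dynamics \cite{adr}.
\end{itemize}

The mechanism is as follows. The estimator leaks the small gradient in the flat directions into the curved ones. There the leak is amplified in bursts, whose sizes have a power tail of index $\alpha$. Each burst leaks back and displaces the flat coordinates symmetrically. For $\alpha>1$ the displacements average out and the gradient prevails. For $\alpha<1$ the flat coordinates resemble a symmetric $\alpha$-stable process. Such a process never hits a given point, but it moves much faster than the gradient flow.

\begin{remark}[Summary of contributions]
We identify first-moment stability as the criterion for convergence of SZGD to degenerate convex \Loj{} minimizers. We also prove that a constant step, with no momentum and no adaptivity, can beat the \Loj{} rate once it is large enough to prevent convergence. We do not treat $\eta=\eta_1$, and the rates are upper bounds.
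\end{remark}

\section{Related Works}

Random finite-difference methods are analyzed in \cite{ns}, and orthogonal directions in \cite{kozak,wf}. Almost sure convergence of randomized methods under \Loj-type conditions is studied in \cite{fest,yang}, by means of descent inequalities. The closest work on large steps is that of Song et al.\ \cite{song}, who compute the mean-square threshold of zeroth-order methods on the quadratic model, mainly for Gaussian directions.

For stochastic gradient descent, mean-square stability is studied in \cite{wme,mm} and stability in probability in \cite{ziyin}. Chemnitz and Engel \cite{ce} prove that the sign of the top Lyapunov exponent decides which points of a nondegenerate manifold of minimizers can be reached. Theorem \ref{thm:threshold} shows that this criterion fails for SZGD at degenerate minimizers. Lyapunov functions built from moment exponents, which we also use, go back to \cite{bs}.

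Power tails of random linear recursions are due to Kesten \cite{kesten}; see also \cite{glp}, and \cite{gsz} for their role in stochastic gradient descent. We prove the version that we need directly, with a maximum principle of Choquet--Deny type. A related transition at the first moment, in the Lyapunov exponent of positive $2\times2$ matrices, was found by Derrida and Hilhorst \cite{dh} and established rigorously in \cite{ggg}.

Gradient descent can be accelerated by random step sizes on separable convex problems \cite{ap}, and by adaptive step sizes under quartic growth \cite{ddj}. The latter method converges nearly linearly. Our speedup is a statement about the fixed iteration \eqref{eq:szgd}, and makes no claim of optimal complexity.

\section{Preliminaries}

We translate so that $x^*=0$ and $f(x^*)=0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The matrix $H$ is always positive semidefinite, nonzero and singular. Let $N=\ker H$ and $d=\dim N$, and let $\Pi$ be the orthogonal projection onto $N^\perp$. Points are decomposed as $x=y+z$, with $y\in N$ and $z=\Pi x$.

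\subsection{Gradient Estimation}

Put $\gamma=\eta n/k$, $P_t=V_tV_t^\top$ and $g_t=\nabla f(x_t)$. We write $P$ for a copy of $P_t$, so that $\gamma\,\E P=\eta I$. Wherever $\nabla f$ is Lipschitz,
\begin{equation}\label{eq:step}
x_{t+1}=x_t-\gamma P_tg_t+O(\delta_t).
\end{equation}

\begin{lemma}\label{lem:anti}
Let $v\ne0$. The support of $Pv$ is the sphere with diameter $[0,v]$. There is $C=C(n,k)$ such that, for every nonzero matrix $M$ with $n$ columns, every vector $b$ and every $r>0$,
\[ \Pr\big(|b+MPv|\le r\|M\||v|\big)\le C\sqrt r . \]
\end{lemma}

\begin{proof}
Let $|v|=1$. Since $|Pv|^2$ has the law $\mathrm{Beta}(\frac k2,\frac{n-k}2)$, we can write $Pv=\frac12(v+v\cos u+\xi\sin u)$. Here $u\in(0,\pi)$ has density proportional to $\cos^{k-1}\frac u2\,\sin^{n-k-1}\frac u2$, and $\xi$ is an independent uniform unit vector orthogonal to $v$. This gives the support.

Projecting onto a top singular vector of $M$ reduces the bound to one for $\Pr(|b'+\ip a{Pv}|\le r)$ with $|a|=1$. Given $\xi$, the variable $\ip a{Pv}$ is a constant plus $\frac\varrho2\cos(u-u_0)$, where $\varrho^2=\ip av^2+\ip a\xi^2$. The density of $u$ is bounded, so the conditional probability is at most $C\sqrt{r/\varrho}$. Finally, $\E\varrho^{-1/2}$ is bounded uniformly in $a$.
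\end{proof}

The step $x_{t+1}-x_t$ lies exactly in the range of $P_t$. Hence $|x_{t+1}|\ge|(I-P_t)x_t|$, and for any $f$ and any $x_t\neq0$,
\begin{equation}\label{eq:nodrop}
\Pr_t\big(|x_{t+1}|\le r|x_t|\big)\le C\sqrt r .
\end{equation}
The subscript $t$ denotes conditioning on $V_0,\dots,V_{t-1}$.

\subsection{\Loj{} Functions}

\begin{definition}
The function $f$ has \Loj{} exponent $\theta\in(0,1)$ at $0$ if $|f(x)|^\theta\le C|\nabla f(x)|$ near $0$. We put $p=1/(1-\theta)$.
\end{definition}

At a strict local minimizer, the gradient trajectory from a nearby point $x$ tends to $0$ and has length at most $Cf(x)^{1-\theta}$. Thus, near $0$,
\begin{equation}\label{eq:growth}
f(x)\ge c|x|^p,\qquad |\nabla f(x)|\ge c|x|^{p-1}.
\end{equation}

Suppose also that $f$ is $C^3$ near $0$ and that $\nabla^2f(0)=H$. The implicit function theorem gives a map $\zeta$ from a neighborhood of $0$ in $N$ to $N^\perp$, with $\Pi\nabla f(y+\zeta(y))=0$, $\zeta(0)=0$ and $D\zeta(0)=0$. Define the \emph{reduced function} $\varphi(y)=f(y+\zeta(y))$ and the coordinate $w=z-\zeta(y)$. Then $\nabla\varphi(y)=\nabla f(y+\zeta(y))$, and
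\[ \|\nabla^2\varphi(y)\|\le C|y|,\qquad \nabla f(x)=\nabla\varphi(y)+Hw+O(|x||w|),\qquad f(x)=\varphi(y)+O(|w|^2). \]
The function $\varphi$ inherits the \Loj{} inequality and \eqref{eq:growth}, so $p\geq3$. If $f$ is convex near $0$, then so is $\varphi$, being a partial minimum of $f$.

\begin{definition}\label{def:regular}
The minimizer is \emph{regular of order $p$} if $f$ is $C^\infty$ near it and the first nonzero Taylor form of $\varphi$ is positive definite, of degree $p$. In this case we take $\theta=1-1/p$.
\end{definition}

Every $C^\infty$ strict \Loj{} minimizer with $d=1$ is regular.

\subsection{The Linearized Iteration}

On the quadratic model, SZGD multiplies $x_t$ by $A_t=I-\gamma P_tH$. This matrix fixes $N$ pointwise. Let $B_t$ be the restriction of $\Pi A_t$ to $N^\perp$, and let $A,B$ denote copies of $A_t,B_t$. Put
\[ \A_t=A_{t-1}\cdots A_0,\qquad \B_t=B_{t-1}\cdots B_0,\qquad \Lambda(s)=\lim_{t\to\infty}\tfrac1t\log\E\|\B_t\|^s\quad(s>0). \]
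The function $\Lambda$, extended by $\Lambda(0)=0$, is convex. The next three results are proved in Section \ref{sec:linear}.

\begin{proposition}\label{prop:moments}
\begin{enumerate}[label=(\roman*)]
\item For $s>0$, both $\E\|\B_t\|^s$ and $\inf_{|z|=1}\E|\B_tz|^s$ are comparable to $e^{t\Lambda(s)}$. Moreover, $\Lambda(s)$ is continuous in $\eta$.
\item If $\Lambda(\alpha)=0$ for some $\alpha>0$, then $\Lambda<0$ on $(0,\alpha)$ and $\Lambda>0$ on $(\alpha,\infty)$. We call $\alpha$ the \emph{tail index}.
\item There is $\eta_1\in[\frac{2k}{n\|H\|},\frac2{\|H\|}]$ such that $\Lambda(1)<0$ for $\eta<\eta_1$ and $\Lambda(1)>0$ for $\eta>\eta_1$. For $\eta$ near $\eta_1$ we have $\Lambda(\frac12)<0<\Lambda(2)$. Every $\alpha\in(0,1)$ is the tail index of some $\eta>\eta_1$.
\item If $\Lambda(s)<0$, then $W_s(z)=\sum_{t\ge0}\E|\B_tz|^s$ is comparable to $|z|^s$, and $\E W_s(Bz)=W_s(z)-|z|^s$. For $s\le1$, $W_s$ is subadditive, and for $s\ge1$, $W_s^{1/s}$ is a norm.
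\item If $s\le1$ and $\Lambda(s)>0$, then there is an even subadditive function $\widetilde W_s$ on $\R^n$, comparable to $|g|^s$, with $\E\widetilde W_s(A^\top g)\ge\widetilde W_s(g)+|g|^s$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:products}
\begin{enumerate}[label=(\roman*)]
\item Uniformly in $t$ and $x\ne0$,
\[ \Pr(|\A_tx|\le r|x|)\le C\sqrt r,\qquad \E\log|\A_{t+1}x|\ge\E\log\|\A_t\|+\log|z|-C . \]
\item If $\sup_t\E\log\|\A_t\|<\infty$, then $\Lambda(s)<0$ for some $s>0$.
\item If $\Lambda(s)<0$ for some $s\in(0,1]$, then $\A_t$ converges almost surely to a projection $\A_\infty$ onto $N$, and $\E\sup_t\|\A_t\|^s<\infty$. The first bound in (i) then holds for $t=\infty$ as well.
\end{enumerate}
\end{proposition}

The vector $\A_\infty z$ is the total flat displacement caused by a burst that starts at $z$. The next theorem is the key estimate. When the tail index is below one, the effect of this displacement is of larger order than $|z|$ and has a definite sign.

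\begin{theorem}\label{thm:key}
Let the tail index be $\alpha\in(0,1)$. Let $e\in N$ be a unit vector and let $s\in(d-\alpha,d)$. There is $Q\ge2$ such that, as $z\to0$ in $N^\perp$,
\[ \frac{\E\log|e+\A_\infty z|}{|z|}\to+\infty,\qquad \frac{\E\min\{|e+\A_\infty z|^{-s},Q\}-1}{|z|}\to+\infty . \]
Neither expectation depends on $e$.
\end{theorem}

\subsection{Conventions and Notations}

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on time or on the current iterate. The notation $a_t\le t^{b+o(1)}$ means $\limsup_t\log a_t/\log t\le b$. We use one local and one global set of hypotheses.

\begin{assumption}\label{ass:local}
The function $f$ is $C^3$ near $x^*$, and $x^*$ is a strict local minimizer with \Loj{} exponent $\theta$ and Hessian $H$. Either $f$ is convex near $x^*$, or $x^*$ is regular.
\end{assumption}

\begin{assumption}\label{ass:global}
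The function $f\in C^2(\R^n)$ is convex and Lipschitz, and its Hessian is bounded. It has a unique minimizer $x^*$, with \Loj{} exponent $\theta$ and Hessian $H$. For some unit vector $e_0$, we have $\sup_x\ip{e_0}{\nabla^2f(x)e_0}<\frac{2k}{n\eta}$.
\end{assumption}

The last condition is the classical step size restriction, imposed along one direction only.

\section{Convergence Analysis for SZGD}

The main results are the following two theorems.

\begin{theorem}\label{thm:threshold}
Let $\{x_t\}$ be generated by \eqref{eq:szgd}, with $1\le k<n$.
\begin{enumerate}[label=(\alph*)]
\item Let $\eta<\eta_1$ and let Assumption \ref{ass:local} hold. Then $\Pr(x_t\to x^*)$ tends to $1$ as $|x_0-x^*|+\delta_0\to0$. Almost surely on the event $\{x_t\to x^*\}$,
\[ |x_t-x^*|\le t^{\frac{1-\theta}{1-2\theta}+o(1)} . \]
\item Let $\eta>\eta_1$. There is $\omega=\omega(H,\eta,k)>0$ with the following property. If $f$ is $C^2$ near a critical point $x^*$ and $\|\nabla^2f(x^*)-H\|<\omega$, then $\Pr(x_t\to x^*)=0$ for every $x_0\ne x^*$ and every $\delta_0>0$.
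\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:fast}
Let $1\le k<n$, let Assumption \ref{ass:global} hold, and let $\eta$ have tail index $\alpha\in(0,1)$. Put $\kappa=\max\{d-\alpha,\alpha(p-2)\}$. For every $x_0$ and $\delta_0$,
\[ \E\min\{t:|x_t-x^*|\le\rho\}\le\rho^{-\kappa-o(1)}\qquad(\rho\to0), \]
and almost surely $\min_{u\le t}|x_u-x^*|\le t^{-1/\kappa+o(1)}$. If $x^*$ is regular of order $p$, then almost surely
\[ \min_{u\le t}f(x_u)-f(x^*)\le t^{-p/\kappa+o(1)} . \]
\end{theorem}

Sections \ref{sec:below} and \ref{sec:above} prove the two parts of Theorem \ref{thm:threshold}. Section \ref{sec:best} proves Theorem \ref{thm:fast}, and Section \ref{sec:implications} gives two consequences.

\subsection{Convergence Below the Threshold}\label{sec:below}

Suppose that $|x_t|$ and $\delta_t$ are at most a small number $\omega$. In the coordinates $(y,w)$, equation \eqref{eq:step} becomes
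\begin{align}
w_{t+1}&=B_tw_t+O\big(\omega|w_t|+|\nabla\varphi(y_t)|+\delta_t\big),\label{eq:w}\\
y_{t+1}&=y_t-\eta\nabla\varphi(y_t)+\xi_t+O\big(\omega|w_t|+\delta_t\big),\label{eq:y}
\end{align}
where $\E_t\xi_t=0$ and $|\xi_t|\le C(|w_t|+|\nabla\varphi(y_t)|)$. We control only moments of order slightly above one, so $\varphi$ is not a usable Lyapunov function. We need one that is Lipschitz and that decreases almost at the speed of the flow. Let $S_u$ be the flow of $-\nabla\varphi$.

\begin{lemma}\label{lem:U}
Under Assumption \ref{ass:local}, for every $\nu>0$ there is a Lipschitz function $U$ near $0$ in $N$ such that $|y|\le U(y)\le C|y|$ and
\[ U(S_uy)\le U(y)-c\int_0^u|S_vy|^\nu\,|\nabla\varphi(S_vy)|\,dv . \]
\end{lemma}

\begin{proof}
In the regular case $\ip{\nabla\varphi(y)}y\ge c|y||\nabla\varphi(y)|$, so $U(y)=|y|$ works.

Now let $\varphi$ be convex. Then $S_u$ is nonexpansive and fixes $0$, and the speed $G_u=|\nabla\varphi(S_uy)|$ is nonincreasing in $u$. Put $D_T(y)=|y-S_Ty|$ and
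\[ U(y)=|y|+\int_1^\infty D_T(y)\,T^{-1-\nu/(p-2)}\,dT . \]
Each $D_T$ is $2$-Lipschitz and vanishes at $0$. It remains to check the rate of decrease at a point $y\ne0$.

Let $m(T)=\int_0^TG_u^2\,du\big/\int_0^TG_u\,du$, so that $m(T)\ge G_T$. By convexity,
\[ \ip{\nabla\varphi(y)}{y-S_Ty}\ge\varphi(y)-\varphi(S_Ty)=\int_0^TG_u^2\,du\ge m(T)D_T(y). \]
Therefore
\[ -\frac{d}{du}\Big|_{u=0}D_T(S_uy)=\frac{\ip{\nabla\varphi(y)-\nabla\varphi(S_Ty)}{y-S_Ty}}{D_T(y)}\ge m(T)-G_T\ge0 . \]
Let $T_1=2+32\varphi(y)/G_0^2$. The \Loj{} inequality and \eqref{eq:growth} give $T_1\le C|y|^{-(p-2)}$. So it suffices to prove
\begin{equation}\label{eq:mG}
\int_1^{T_1}\big(m(T)-G_T\big)\frac{dT}T\ge cG_0 .
\end{equation}
Since $\int_0^TG_u\,du\ge TG_T$, we have $0\le-m'(T)\le(m(T)-G_T)/T$. Also $m(1)\ge G_1\ge\frac34G_0$ when $y$ is small. If $m(T_1)\le G_0/2$, then \eqref{eq:mG} follows by integration. Otherwise $m\ge G_0/2$ on $[T_1/2,T_1]$. On that interval $G_T\le G_0/4$, because $TG_T^2\le\varphi(y)$. This again gives \eqref{eq:mG}.
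\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(a)]
Choose $\beta\in(1,2]$ with $\Lambda(\beta)<0$, and let $0<\nu<\frac14(1-\frac1\beta)$. Write $\|\cdot\|_\beta$ for the $L^\beta$ norm.

\emph{One window.} Put $b=|w_0|+\delta_0$, $r=|y_0|+b$ and $G=|\nabla\varphi(y_0)|\le Cr^2$, and assume that $r$ is small. Let
\[ T=\lceil r^{-1/4}\rceil,\qquad\omega=r^{1-\nu},\qquad\tau=T\wedge\min\{t:|x_t|>\omega\} . \]
Then $\omega T=o(1)$ and $\omega T^2=O(1)$ as $r\to0$. Before time $\tau$ we have $|\nabla\varphi(y_t)-\nabla\varphi(y_0)|\le C\omega|y_t-y_0|$.

Let $a_t=\|w_t1_{t\le\tau}\|_\beta$ and $Z=\max_{t\le T}\|y_{t\wedge\tau}-y_0\|_\beta$. The matrix $B$ contracts the norm $W_\beta^{1/\beta}$ in $L^\beta$. So \eqref{eq:w} and \eqref{eq:y} give, for some fixed $q<1$,
\[ a_t\le C(q^tb+G+\omega Z),\qquad Z\le C(b+TG+\omega TZ). \]
Hence $Z\le C(b+TG)$ and $a_t\le C(q^t+\omega)b+CG$. In particular,
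\[ \|w_\tau\|_\beta\le\Big(\sum_{t\le T}a_t^\beta\Big)^{1/\beta}\le C(b+T^{1/\beta}G). \]
Real martingale differences satisfy $\E|\sum\xi_t|^\beta\le2\sum\E|\xi_t|^\beta$ \cite{vbe}. Apply this to each coordinate in \eqref{eq:y}. The remaining errors add up to at most $C(b+\omega T^2G)$, and so
\begin{equation}\label{eq:window}
\E|y_\tau-y_0+\eta\tau\nabla\varphi(y_0)|\le C(b+T^{1/\beta}G).
\end{equation}
It follows that $\E|x_\tau|\le Cr$, and thus $\Pr(\tau<T)\le Cr^\nu$. Splitting according to whether $\tau=T$, and using H\"older's inequality, we obtain
\[ \E(|w_\tau|+\delta_\tau)\le o(1)\,b+CT^{1/\beta}G . \]

For $u\le\eta T$ we have $|S_uy_0|\ge|y_0|/2$, $|\nabla\varphi(S_uy_0)|\ge G/2$ and $|S_uy_0-y_0+u\nabla\varphi(y_0)|\le CG$. Also $\E\tau\ge T/2$. Lemma \ref{lem:U} and \eqref{eq:window} therefore give
\[ \E U(y_\tau)\le U(y_0)-c|y_0|^\nu TG+C(b+T^{1/\beta}G). \]
Define $R_t=U(y_t)+K(|w_t|+\delta_t)$, where $K$ is a large constant. Then $R_0$ is comparable to $r$, and for small $r$,
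\[ \E R_\tau\le R_0-c|y_0|^\nu TG-b+CT^{1/\beta}G . \]
If $|y_0|\ge r/2$, the last term is $o(|y_0|^\nu TG)$ by the choice of $\nu$, and $G\ge cr^{p-1}$. Otherwise $b\ge r/2$, and the last term is $o(r)$. In both cases there is $r_1>0$ such that
\begin{equation}\label{eq:drift}
\E R_\tau\le R_0-c\,(\E\tau)\,R_0^{\,p-1+\nu}\qquad\text{whenever }R_0\le r_1 .
\end{equation}

\emph{Chaining the windows.} Run consecutive windows, and stop if one of them ends with $R>r_1$. The values of $R$ at the ends of the windows form a nonnegative supermartingale. So we stop with probability at most $R_0/r_1$.

Let $\sigma_j$ be the first end of a window at which $R\le2^{-j}$ or we stop. By \eqref{eq:drift}, $\E(\sigma_{j+1}-\sigma_j)\le C2^{j(p-2+\nu)}$. The probability that we have not stopped by time $\sigma_j$ and that a later window ends with $R>j^22^{-j}$ is at most $j^{-2}$. Inside a window, $|x_t|\le CR^{1-\nu}$, where $R$ is the value at its start. By Markov's inequality and the Borel--Cantelli lemma, almost surely on the event that we never stop,
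\[ |x_t|\le t^{-(1-\nu)/(p-2+\nu)+o(1)} . \]
This proves the first assertion. On $\{x_t\to0\}$ we have $R_t\le r_1$ from some time on, whatever $\nu$ is. Start the windows at each deterministic time, and let $\nu\to0$ along a sequence. Since $\frac1{p-2}=\frac{1-\theta}{2\theta-1}$, the rate follows.
\end{proof}

\subsection{Non-convergence Above the Threshold}\label{sec:above}

Let $\Lambda(1)>0$. We work in a ball around $0$ on which $\|\nabla^2f-H\|\le\omega$. There, by \eqref{eq:step},
\begin{equation}\label{eq:linearized}
x_{t+1}=A_tx_t+O(\omega|x_t|+\delta_t),\qquad g_{t+1}=A_t^\top g_t+O(\omega|g_t|+\delta_t).
\end{equation}
The error in the second relation is small relative to $g_t$, however flat $f$ may be. This is why no assumption beyond $C^2$ is needed.

We choose a small $\eps>0$, then an integer $T$, and then $\omega\le\eps$. A point $x\ne0$ is \emph{quiet} if $|z|\le\eps|x|$, and \emph{loud} otherwise. A \emph{cycle} starts at a stopping time $\sigma$ with $\delta_\sigma\le\omega\varrho$, where $\varrho=|x_\sigma|$. It ends at a time $\tau$ defined as follows.
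\begin{itemize}[leftmargin=*]
\item If $x_\sigma$ is loud, then $\tau=\sigma+T$. By \eqref{eq:linearized}, there is a copy of $\A_T$, independent of the past, such that
\begin{equation}\label{eq:loud}
|x_\tau-\A_Tx_\sigma|\le C_T\,\omega\varrho .
\end{equation}
\item If $x_\sigma$ is quiet, then $\tau\le\infty$ is the first time at which $|z_\tau|>2\eps\varrho$ or $|x_\tau-x_\sigma|>\varrho/2$. We put $\ell=\varrho^{-1}\sum_{\sigma\le t<\tau}|x_{t+1}-x_t|$.
\end{itemize}
The next lemma says that a quiet cycle usually ends in a burst before the iterate has moved much.

\begin{lemma}\label{lem:quiet}
There is $C_1$, independent of $\eps$ and $T$, such that the following holds for a quiet cycle when $\eps$ and $\omega$ are small.
\begin{enumerate}[label=(\roman*)]
\item $\E_\sigma\ell\le C_1\eps$.
\item If $\tau<\infty$, then $\varrho/4\le|x_\tau|\le2\varrho$. If in addition $\ell\le\frac12$, then $x_\tau$ lies in the \emph{shell} $\{\eps<|z|/|x|\le C_1\eps\}$.
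\item If $\beta\le1$, $\Lambda(\beta)>0$, and $\omega$ is small in terms of $\beta$, then $\E_\sigma\sum_{\sigma\le t<\tau}|g_t|^\beta\le C_\beta(\eps\varrho)^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Before time $\tau$ we have $|g_t|\le\|H\||z_t|+\omega|x_t|\le C\eps\varrho$. So every step has length at most $C\eps\varrho$, and $|z_\tau|+|g_\tau|\le C\eps\varrho$. This gives (ii).

By \eqref{eq:linearized} and Proposition \ref{prop:moments}(v),
\[ \E_t\widetilde W_\beta(g_{t+1})\ge\widetilde W_\beta(g_t)+\tfrac12|g_t|^\beta-C\delta_t^\beta . \]
Up to and including time $\tau$ we have $\widetilde W_\beta(g_t)\le C(\eps\varrho)^\beta$. Summing the inequality gives (iii). The case $\beta=1$ and \eqref{eq:step} give (i).
\end{proof}

\begin{lemma}\label{lem:fastonly}
Suppose that $\nabla f(0)=0$ and $\|\nabla^2f-H\|\le\omega$ on all of $\R^n$, with $\omega$ small. Then $|x_t|=O(2^{-t})$ almost surely on the event $\{x_t\to0\}$.
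\end{lemma}

\begin{proof}
We build a potential $h$ that increases on average over every cycle.

\emph{The potential.} We claim that there is $C_2$ with the following property. For every $K$ there are an arbitrarily small $\eps$, an integer $T$, and a function $h$ with $|h(x)-\log|x||\le C_2$, such that:
\begin{enumerate}[label=(P\arabic*)]
\item $h(x)=\log|x|$ at quiet points, and $h(x)\ge\log|x|+K\eps$ on the shell;
\item $\E h_-(\A_Tx)\ge h(x)+2\eps$ at loud points, where
\[ h_-(x)=\log|x|-C_2\min\Big\{1,\frac{|z|}{\eps|x|}\Big\}\le h(x). \]
\end{enumerate}
Suppose first that $\sup_t\E\log\|\A_t\|=\infty$. Put $h=\log|x|+1$ at loud points, and take $\eps\le1/K$. The second bound in Proposition \ref{prop:products}(i) provides $T$.

In the other case, Proposition \ref{prop:products}(ii) and $\Lambda(1)>0$ give a tail index in $(0,1)$. At loud points put
\[ h(x)=\E\log|\A_\infty x|-3\eps . \]
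Proposition \ref{prop:products}(iii) gives $C_2$. On the shell, $\A_\infty x=|y|\big(e+\A_\infty(z/|y|)\big)$ with $e=y/|y|$, and $\log|y|=\log|x|-O(\eps^2)$. So Theorem \ref{thm:key} gives (P1) for small $\eps$. The variables $\log|\A_Tx|$, for $|x|=1$ and $T\geq1$, are uniformly integrable. Also, $h_-$ is continuous off $0$ and equals $\log|x|$ on $N$. Hence $\E h_-(\A_Tx)\to h(x)+3\eps$ as $T\to\infty$, uniformly over loud unit vectors. This gives (P2).

\emph{The increments.} Let $\Delta=h(x_\tau)-h(x_\sigma)$. For a cycle that never ends, put $\Delta=K\eps$. In a quiet cycle, Lemma \ref{lem:quiet}(ii) and (P1) give
\[ \Delta\ge K\eps\,1_{\ell\le1/2}-C_3\ell, \]
where $C_3$ depends only on $C_2$. By Lemma \ref{lem:quiet}(i), $\E_\sigma\Delta\ge K\eps/2-C_1C_3\eps$ for small $\eps$. We fix $K=2C_1C_3+2$, so that $\E_\sigma\Delta\ge\eps$.

In a loud cycle, \eqref{eq:nodrop} shows that $\log(|x_\tau|/\varrho)$ is uniformly integrable as $\omega\to0$. So \eqref{eq:loud} and (P2) give $\E_\sigma\Delta\ge\eps$ for small $\omega$.

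In both cases $\E_\sigma e^{|\Delta|/4}$ is bounded, again by \eqref{eq:nodrop}. Hence $\E_\sigma e^{-a\Delta}\le1$ for some $a>0$.

\emph{Conclusion.} Let $c_0>0$ be small, and let $t$ be a time at which $\delta_t\le c_0\omega|x_t|$. Run consecutive cycles from time $t$, for as long as they start at a distance at least $c_0|x_t|$ from $0$. All of these cycles satisfy $\delta_\sigma\le\omega\varrho$, and $e^{-ah}$ is a supermartingale along them. If $c_0$ is small enough, then with conditional probability at least $\frac12$ no cycle ends closer to $0$ than $c_0|x_t|$. On this event the iterates do not tend to $0$, whether there are infinitely many cycles or one that never ends.

Thus $\Pr_t(x_u\to0)\le\frac12$ whenever $\delta_t\le c_0\omega|x_t|$. By L\'evy's zero--one law, this conditional probability tends to $1$ on the event of convergence. On that event, therefore, $|x_t|<\delta_t/(c_0\omega)$ for all large $t$.
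\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(b)]
Multiply the second-order Taylor remainder of $f$ at $0$ by a cutoff function at a small scale. The new function agrees with $f$ near $0$, and it satisfies $\|\nabla^2f-H\|\le\omega$ everywhere. A run that tends to $0$ is, from some time on, a run for the new function. By \eqref{eq:nodrop}, almost surely no iterate equals $0$. The Markov property thus reduces the theorem to the setting of Lemma \ref{lem:fastonly}. It remains to exclude $|x_t|=O(2^{-t})$.

Drive two runs $x_t$ and $x'_t$, with $x_0\ne x_0'$, by the same frames and granularities. Let $D_t=x_t-x'_t$. A central difference is an average of directional derivatives, so
\[ D_{t+1}=A_tD_t+O(\omega|D_t|). \]
Also, $D_{t+1}-D_t$ lies in the range of $P_t$, so \eqref{eq:nodrop} holds for $D_t$. Proposition \ref{prop:products}(i) gives $\E\log|\A_Tx|\ge\log|x|-C$ for all $T$. Take $T\geq4C$, and then take $\omega$ small. By uniform integrability,
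\[ \E_t\log|D_{t+T}|\ge\log|D_t|-T/2 . \]
These increments have bounded second moments. The strong law for martingales gives $\liminf_j\frac1{jT}\log|D_{jT}|\ge-\frac12>-\log2$. So, almost surely, the two runs are not both $O(2^{-t})$.

The events $\{|x_t|=O(2^{-t})\}$ belonging to different starting points are therefore almost surely disjoint. For each initial granularity, only countably many of them have positive probability.

A run from $x_0\neq0$ can tend to $0$ only if it moves at some time. Its position after the first move has no atoms, because a fixed nonzero vector lies in the range of $P$ with probability zero. So this position almost surely avoids the countably many exceptional points. The Markov property completes the proof.
\end{proof}

\subsection{Convergence Rate of the Best Iterate}\label{sec:best}

We first show that the iterates keep returning to the minimizer.

\begin{lemma}\label{lem:return}
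Let Assumption \ref{ass:global} hold, and let $r>0$. There is $C$ such that, for all sufficiently small $\delta_0$ and all $x_0$, the expected time to reach $\{|x|\le r\}$ is at most $C(1+|x_0|)$.
\end{lemma}

\begin{proof}
The steps are bounded, because $f$ is Lipschitz. For large $|x|$, convexity gives $\ip{\nabla f(x)}{x}\ge f(x)\ge c|x|$. Hence $\E_t|x_{t+1}|\le|x_t|-c$ outside a fixed ball $\mathcal K$. The expected time to reach $\mathcal K$ is thus at most $C|x_0|$.

Let $x\ne0$ and $g=\nabla f(x)$. Choose a unit vector $u$ with $\ip ug\ne0$, so close to $e_0$ that $\ip u{\nabla^2f\,u}<2/\gamma$ everywhere. Then $f(x-\gamma\ip ugu)<f(x)$. By Lemma \ref{lem:anti}, $\ip ugu$ lies in the support of $Pg$.

Take a sublevel set of $f$ that contains $\mathcal K$. By compactness, from any point of this set with $|x|\ge r$, one step lowers $f$ by at least $c$ with probability at least $c$, provided that $\delta_0$ is small. So from $\mathcal K$ the run reaches $\{|x|\le r\}$ within a bounded number of steps, with probability bounded below. After each failed attempt it returns to $\mathcal K$ in bounded expected time.
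\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Fix $s\in(d-\alpha,d)$ and $\beta\in(\alpha,1]$, and put $\kappa'=\max\{s,\beta(p-2)\}$. Take $Q$ from Theorem \ref{thm:key}. We use the cycles of Section \ref{sec:above}, with a new potential:
\[ h(x)=\begin{cases}|x|^{-s},&x\text{ quiet},\\ (1+\eps)^{-2}\,\E\min\{|\A_\infty x|^{-s},Q|x|^{-s}\},&x\text{ loud}.\end{cases} \]
Then $c|x|^{-s}\le h(x)\le Q|x|^{-s}$. Put $h(0)=\infty$ and $Q'=4^{s+1}Q$. We will arrange that every cycle satisfies
\begin{equation}\label{eq:sub}
\E_\sigma\min\{h(x_\tau),Q'\varrho^{-s}\}\ge(1+\eps)\,h(x_\sigma).
\end{equation}

\emph{Quiet cycles.} During such a cycle, $|g_t|\ge c\varrho^{p-1}$ by \eqref{eq:growth}. So Lemma \ref{lem:quiet}(iii) gives
\begin{equation}\label{eq:duration}
\E_\sigma(\tau-\sigma)\le C\varrho^{-\beta(p-2)} .
\end{equation}
Let $K=(s+2)C_1+2$. Since $|y|\le|x|$, Theorem \ref{thm:key} gives $h(x)\ge(1+K\eps)|x|^{-s}$ on the shell when $\eps$ is small. By Lemma \ref{lem:quiet}(ii), the truncation in \eqref{eq:sub} has no effect, and
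\[ h(x_\tau)\ge(1+K\eps)\big(1-(s+2)\ell\big)\varrho^{-s}. \]
(For $\ell>\frac12$ the right side is negative.) Lemma \ref{lem:quiet}(i) now gives \eqref{eq:sub} for small $\eps$. We fix such an $\eps$.

\emph{Loud cycles.} We have $h\ge h_-:=|x|^{-s}\big(1-\frac{|z|}{\eps|x|}\big)_+$. The function $h_-$ is continuous off $0$ and equals $|x|^{-s}$ on $N$. By Proposition \ref{prop:products} and bounded convergence,
\[ \E\min\{h_-(\A_Tx),Q\}\to(1+\eps)^2h(x)\qquad(T\to\infty), \]
uniformly over loud unit vectors. Take $T$ large and then $\omega$ small. Then \eqref{eq:loud} gives \eqref{eq:sub}. The bound \eqref{eq:duration} is trivial here.

\emph{Outer cycles.} Fix $r_0<1$ so small that every cycle with $\varrho\le r_0$ stays in the region where $\|\nabla^2f-H\|\le\omega$ and \eqref{eq:growth} holds. If $\varrho>r_0$, let the cycle end instead at the first visit to $\{|x|\le r\}$. Here $r<r_0$ is chosen so that $h\ge2Qr_0^{-s}$ on this ball. Then \eqref{eq:sub} holds. By Lemma \ref{lem:return}, the expected duration is at most $C(1+\varrho)$.

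\emph{The hitting time.} Let $\rho$ be small. Start at a time $t_0=O(\log\frac1\rho)$ with $\delta_{t_0}\le\min\{\omega\rho,\rho^p\}$. Run cycles until one of them ends in $\{|x|\le\rho\}$. Let $J\leq\infty$ be their number, and let $\varrho_j>\rho$ be their initial distances from $0$.

By \eqref{eq:sub}, the bounded quantity $\min\{h,Q'\rho^{-s}\}$ increases in conditional expectation by at least $c\varrho_j^{-s}$ over the $j$-th cycle. Therefore
\[ \E\sum_{j<J}\varrho_j^{-s}\le C\rho^{-s}. \]
For $\rho\le\varrho\le1$ we have $\varrho^{-\beta(p-2)}\le\varrho^{-s}\rho^{s-\kappa'}$. Every outer cycle, except possibly an initial one, starts in a fixed bounded set. Together with \eqref{eq:duration}, this bounds the expected total duration by
\[ C\rho^{-\kappa'}+C|x_{t_0}| . \]
The steps are bounded, so $|x_{t_0}|=O(\log\frac1\rho)$. The expected hitting time is thus $O(\rho^{-\kappa'})$. Markov's inequality and the Borel--Cantelli lemma along $\rho=2^{-j}$ give the almost sure bound with $\kappa'$. Now let $s\downarrow d-\alpha$ and $\beta\downarrow\alpha$.

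\emph{Function values.} Let the minimizer be regular, and fix $a\in(0,\alpha)$. Suppose that $|x_\sigma|\le\rho$ and $\delta_\sigma\le\rho^p$. Let $\tau$ be the first later time at which $|x_\tau|>K'\rho$, where $K'$ is a large constant. Before that time, $|\nabla\varphi(y_t)|\le C(K'\rho)^{p-1}$. By \eqref{eq:w} and Proposition \ref{prop:moments}(iv), there is $q<1$ such that, for small $\rho$,
\[ \E_\sigma\big[|w_{\sigma+t}|^a;\ \sigma+t\le\tau\big]\le Cq^t\rho^a+C(K'\rho)^{(p-1)a}. \]
Let $T'$ be a large multiple of $\log\frac1\rho$. Summing the $a$-th powers of the steps gives $\Pr_\sigma(\tau\le\sigma+T')\le C(K'-1)^{-a}+o(1)$. Since $p-1>p/2$, we also have
\[ \Pr_\sigma\big(\tau>\sigma+T',\ |w_{\sigma+T'}|>\rho^{p/2}\big)=o(1). \]
So with probability at least $\frac12$, the run reaches $\{f\le C\rho^p\}$ within $T'$ steps. If this attempt fails, we resume the cycles at time $\tau\wedge(\sigma+T')$. The expected time to reach $\{f\le C\rho^p\}$ is therefore $O(\rho^{-\kappa'})$, and we conclude as before.
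\end{proof}

\subsection{Implications}\label{sec:implications}

Under the global hypotheses, the threshold becomes a zero--one law.

\begin{corollary}\label{cor:global}
Let Assumption \ref{ass:global} hold, let $f$ be $C^3$ near $x^*$, and let $x_0\ne x^*$. If $\eta<\eta_1$, then $x_t\to x^*$ almost surely. If $\eta>\eta_1$, then almost surely $\{x_t\}$ has no limit.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:return}, the run visits every neighborhood of $x^*$ at arbitrarily late times. For $\eta<\eta_1$, Theorem \ref{thm:threshold}(a) and L\'evy's zero--one law then give convergence. By \eqref{eq:step} and Lemma \ref{lem:anti}, any limit is almost surely a critical point. So the second claim follows from Theorem \ref{thm:threshold}(b).
\end{proof}

The same threshold governs nondegenerate problems that are sufficiently ill-conditioned.

\begin{corollary}
Let $f(x)=\frac12\ip x{Hx}+\frac\mu2|y|^2$, and fix $\eta\ne\eta_1$. For all sufficiently small $\mu>0$ and all $x_0\ne0$, the following holds. If $\eta<\eta_1$, then $x_t\to0$ linearly, almost surely. If $\eta>\eta_1$, then $\Pr(x_t\to0)=0$.
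\end{corollary}

\begin{proof}
The second case is Theorem \ref{thm:threshold}(b). In the first case, choose $\beta\in(1,2]$ with $\Lambda(\beta)<0$. Central differences are exact for quadratics. Hence $\E_ty_{t+1}=(1-\eta\mu)y_t$, and
\begin{align*}
\E_t|y_{t+1}|^\beta&\le(1-\eta\mu)^\beta|y_t|^\beta+C(|z_t|+\mu|y_t|)^\beta,\\
\E_tW_\beta(z_{t+1})&\le W_\beta(z_t)-\tfrac12|z_t|^\beta+C\mu^\beta|y_t|^\beta .
\end{align*}
For large $K$ and small $\mu$, the function $|y|^\beta+KW_\beta(z)$ therefore contracts in expectation by a factor $1-c\mu$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\section{An Example}

Let $n=2$ and $k=1$, and consider the analytic convex function
\[ f(a,b)=\sqrt{1+a^2}+\tfrac13(1+b^4)^{1/4}. \]
Its minimizer is regular, with $H=\mathrm{diag}(1,0)$, $d=1$, $p=4$ and $\theta=\frac34$. We have $\partial_b^2f=b^2(1+b^4)^{-7/4}$, whose supremum is below $\frac12$. So Assumption \ref{ass:global} holds for all $\eta\le2$.

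Here $B=1-\eta-\eta\cos u$ with $u$ uniform, and $\Lambda(s)=\log\E|B|^s$. For $\eta\ge1$,
\[ \E B^2=(1-\eta)^2+\frac{\eta^2}2,\qquad \E|B|=\frac2\pi\Big(\sqrt{2\eta-1}+(\eta-1)\arcsin\frac{\eta-1}\eta\Big),\qquad\E\log|B|=\log\frac\eta2 . \]
The four relevant ranges of step sizes are therefore different.
\begin{center}
\begin{tabular}{ll}
Descent condition of \cite{wf} & $\eta<1$\\
Mean-square stability & $\eta<4/3$\\
Convergence of SZGD on $f$ (Corollary \ref{cor:global}) & $\eta<\eta_1\approx1.49$\\
Almost sure stability of the quadratic model & $\eta<2$
\end{tabular}
\end{center}
For $\eta_1<\eta<2$ the tail index lies in $(0,1)$, and $\kappa=\max\{1-\alpha,2\alpha\}<2$. At the step size with $\alpha=\frac13$, which is $\eta\approx1.74$, the iterates almost surely have no limit. Yet, almost surely,
\[ \min_{u\le t}|x_u|\le t^{-3/2+o(1)},\qquad\min_{u\le t}f(x_u)-\min f\le t^{-6+o(1)} . \]
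For comparison, gradient descent with any constant step $\eta<2$, started at $b\ne0$, has $|x_t|\asymp t^{-1/2}$ and $f(x_t)-\min f\asymp t^{-2}$.

\section{Proofs for the Linearized Iteration}\label{sec:linear}

We start with three facts. Write $\lambda=\|H\|$, $q(z)=\ip z{Hz}$ and $z_t=\B_tz$.

\emph{Descent.} Direct expansion gives $q(Bz)\le q(z)-\gamma(2-\gamma\lambda)|PHz|^2$. Thus $\Lambda\le0$ if $\gamma\lambda\le2$, and $\Lambda(2)<0$ if $\gamma\lambda<2$.

\emph{Accessibility.} Since $N\ne\{0\}$, Lemma \ref{lem:anti} shows that the support of $Bz$ is the closed ball in $N^\perp$ with diameter $[z,z-\gamma Hz]$. Call $z'$ \emph{accessible} from $z$ if it lies in the support of some $\B_tz$. Consider a $C^1$ curve along which $q$ has negative derivative. In a fine subdivision of this curve, each vertex lies in the ball of the preceding one. So every $z'\ne0$ with $q(z')<q(z)$ is accessible from $z$; when $\dim N^\perp=1$, this holds for $z'$ on the same half-line.

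In particular, a top eigenvector of $H$ is accessible from every $z\ne0$. Each further step can multiply it by $1-\gamma\lambda$. Hence, if $\gamma\lambda>2$, every nonzero point is accessible from every other.

\emph{Symmetry.} Let $O$ be an orthogonal map that fixes $N^\perp$ pointwise. Replacing $P_t$ by $OP_tO^\top$ preserves its law, leaves $B_t$ unchanged, and applies $O$ to the flat increment $-\gamma(I-\Pi)P_tHz_t$. Consequently $\A_\infty z$, when it exists, has a rotation invariant law in $N$. Moreover, for a unit vector $e\in N$,
\[ \ip e{\A_Tz}=\sum_{t<T}X_t,\qquad X_t=-\gamma\ip e{P_tHz_t}, \]
and given $(|X_t|)_t$, the signs of the $X_t$ are independent and symmetric. By Lemma \ref{lem:anti},
\begin{equation}\label{eq:X}
\Pr_t\big(|X_t|\ge c|z_t|\big)\ge\tfrac12 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
(i) The sequence $u_t=\E\|\B_t\|^s$ is submultiplicative. The sequence $m_t=\inf_{|z|=1}\E|\B_tz|^s$ is supermultiplicative, and $m_t\le u_t$. Conditioning on $B_t\cdots B_1$ and applying Lemma \ref{lem:anti} to $P_0$ gives $m_{t+1}\ge c\gamma^su_t$. Hence
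\[ \Lambda(s)=\inf_t\tfrac1t\log u_t=\sup_t\tfrac1t\log m_t . \]
Both assertions follow. Also $\Lambda(s)\ge\log m_1\to\infty$ as $\eta\to\infty$.

(iv) This is immediate from (i).

(ii) Suppose that $\Lambda(s)=0$. By (i), the functions $\frac1T\sum_{t<T}\E|\B_tz|^s$ are locally equicontinuous and comparable to $|z|^s$. Any limit point $h_s$ of these functions is continuous, positive off $0$ and $s$-homogeneous, and it satisfies $\E h_s(Bz)=h_s(z)$.

Such a function is not constant on any ball. So compactness gives $\E h_s(Bz)^2\ge(1+c)h_s(z)^2$, and thus $\Lambda(2s)>0$. Therefore $\Lambda$ cannot vanish on an interval $[0,\alpha]$, and (ii) follows by convexity.

(iii) Descent gives $\Lambda(1)<0$ for $\eta<\frac{2k}{n\lambda}$. Since $\E B=I-\eta H$ on $N^\perp$, Jensen's inequality gives $\Lambda(1)>0$ for $\eta>2/\lambda$. It remains to show that $\Lambda(1)\le0$ at $\eta$ implies $\Lambda(1)<0$ at $a\eta$, for every $a\in(0,1)$.

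The matrix for the step $a\eta$ is $B'=(1-a)I+aB$. If $\Lambda(1)<0$, then $B'$ contracts the norm $W_1$ in expectation, by convexity. If $\Lambda(1)=0$, then $h_1$ is a norm, and $\E h_1(B'z)\le h_1(z)$. This inequality is strict when $z$ is a top eigenvector. Indeed $\gamma\lambda\ge2$, so the support of $Bz$ contains a negative multiple of $z$. A top eigenvector is accessible from every nonzero point. So, by compactness, there is $T$ such that $\E h_1(\B'_Tz)\le(1-c)h_1(z)$ for all $z$.

This defines $\eta_1$. By continuity $\Lambda(1)=0$ at $\eta_1$, and by (ii) $\Lambda(\alpha)<0<\Lambda(2)$ there for all $\alpha\in(0,1)$. The remaining claims follow from continuity in $\eta$ and from $\Lambda(\alpha)\to\infty$ as $\eta\to\infty$.

(v) We have $A^\top H=HA$. Therefore
\[ A_t^\top\cdots A_0^\top g=A_t^\top\cdots A_1^\top g-\gamma\,(HB_t\cdots B_1\Pi)\,P_0g . \]
By Lemma \ref{lem:anti}, the $s$-th moment of this vector is at least $ce^{t\Lambda(s)}|g|^s$, for every $g\in\R^n$. Choose $T$ such that $\E|A_{T-1}^\top\cdots A_0^\top g|^s\ge2|g|^s$ for all $g$. Then $\widetilde W_s(g)=\sum_{t=0}^{T-1}\E|A_{t-1}^\top\cdots A_0^\top g|^s$ has the required properties.
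\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:products}]
(i) Write $\A_{t+1}=\A'A_0$. The matrix $\A'$ is independent of $A_0$ and fixes $N$, so $\|\A'\|\ge1$. For $z\ne0$, Lemma \ref{lem:anti} gives
\begin{equation}\label{eq:first}
\Pr\big(|\A_{t+1}x|\le r\|\A'\||z|\ \big|\ \A'\big)\le C\sqrt r .
\end{equation}
This implies the second bound. For the first, note that $\A_{t+1}x=y+\A'A_0z$. If $\|\A'\||z|\le c|x|$ with $c$ small, then $|\A_{t+1}x|\ge|x|/2$. Otherwise we apply \eqref{eq:first}.

(ii) Let $|z|=1$. The Paley--Zygmund inequality for random signs gives
\[ \E\log\|\A_T\|\ge\E\log^+\Big|\sum_{t<T}X_t\Big|\ge\frac3{16}\,\E\log^+\frac12\Big(\sum_{t<T}X_t^2\Big)^{1/2}. \]
Hence $\sum_tX_t^2<\infty$ almost surely. By \eqref{eq:X}, $z_t\to0$ in probability. Applying this to a basis shows that $\|\B_t\|\to0$ in probability. Since $\E\log^+\|\B_t\|$ is bounded, $\E\log\|\B_t\|<0$ for some $t$. For that $t$ the variable $\|\B_t\|$ is bounded, so $\E\|\B_t\|^s<1$ for small $s$.

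(iii) We have $\|\A_{t+1}-\A_t\|\le C\|\B_t\|$ and $\sum_t\E\|\B_t\|^s<\infty$. The proof of (i), including \eqref{eq:first}, applies to $\A_\infty=\A'A_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:key}]
Write $Y(z)=\A_\infty z$, which is linear in $z$. Define
\[ F(z)=1-\E\cos\ip e{Y(z)},\qquad M(r)=\max_{|z|\le r}F(z). \]
Fix $a\in(0,\alpha)$. Since $\Lambda(1)>0$, we have $\gamma\lambda>2$.

\emph{Step 1: first estimates.} We have $\sqrt{2F(z)}=\|1-e^{i\ip e{Y(z)}}\|_{L^2}$. So $\sqrt F$ is subadditive, and $M(br)\le4b^2M(r)$ for $b\ge1$.

Let $Y'$ be a copy of $Y$ that is independent of $P_0$. Then $\ip e{Y(z)}=X_0+\ip e{Y'(B_0z)}$, and $Y'$ is symmetric. Hence
\begin{equation}\label{eq:almost}
|F(z)-\E F(Bz)|\le\E(1-\cos X_0)\le C|z|^2 .
\end{equation}
For $z\neq0$, \eqref{eq:X} and $\Lambda(2)>0$ give $\E\ip e{Y(z)}^2=\sum_t\E X_t^2=\infty$. By Fatou's lemma, $M(r)/r^2\to\infty$ as $r\to0$.

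Now let $|z|\le r$, with $r$ small, and let $\tau$ be the first time at which $|z_\tau|>r$. We have $z_t\to0$, $F(0)=0$ and $\sum_t\E|z_t|^a\le C|z|^a$. Optional stopping in \eqref{eq:almost} gives
\begin{equation}\label{eq:decay}
F(z)\le M(Cr)\Pr(\tau<\infty)+C\,\E\sum_{t<\tau}|z_t|^2\le CM(r)\,(|z|/r)^a .
\end{equation}

\emph{Step 2: regular variation.} By \eqref{eq:decay} and subadditivity, the functions $F(r\,\cdot)/M(r)$ are locally bounded and locally equicontinuous. Let $\mathcal L$ be the set of their locally uniform limit points as $r\to0$. It is compact.

Each $\Gamma\in\mathcal L$ is nonnegative, vanishes at $0$, and has maximum $1$ on the unit ball. By \eqref{eq:almost} and $M(r)/r^2\to\infty$, it is \emph{harmonic}, which means that $\Gamma(z)=\E\Gamma(Bz)$. By accessibility, a continuous nonnegative harmonic function that vanishes at one nonzero point vanishes everywhere. So $\Gamma>0$ off $0$.

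Fix $b>1$. Let $b^\sigma$ be the maximum of $\Gamma(bz)/\Gamma(z)$ over $\Gamma\in\mathcal L$ and $|z|=1$, attained at $(\Gamma_0,z_0)$. The set $\mathcal L$ is invariant under dilation followed by normalization. Hence $\Gamma(bz)\le b^\sigma\Gamma(z)$ for all $\Gamma\in\mathcal L$ and all $z$.

The function $b^\sigma\Gamma_0(z)-\Gamma_0(bz)$ is nonnegative and harmonic, and it vanishes at $z_0$. So it vanishes identically. Thus $\Gamma_0$ is comparable to $|z|^\sigma$, and $\sigma>0$ because $\Gamma_0$ is continuous with $\Gamma_0(0)=0$. Harmonicity then shows that $\E|\B_tz|^\sigma$ is comparable to $|z|^\sigma$, uniformly in $t$. Therefore $\Lambda(\sigma)=0$, and $\sigma=\alpha$.

The same argument applies to the minimum of the ratio. So every $\Gamma\in\mathcal L$ is $\alpha$-homogeneous. We conclude that, as $z\to0$,
\begin{equation}\label{eq:rv}
F(bz)/F(z)\to b^\alpha\quad(b>0),\qquad F(z)\asymp M(|z|),\qquad F(z)/|z|\to\infty .
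\end{equation}
The last limit holds because $M(2r)/M(r)\to2^\alpha<2$.

\emph{Step 3: the stable limit.} Let $\mu_z$ be the law of $Y(z)$, divided by $F(z)$. By rotation invariance and \eqref{eq:rv},
\[ \int(1-\cos\ip\xi u)\,\mu_z(du)=\frac{F(|\xi|z)}{F(z)}\to|\xi|^\alpha\qquad(\xi\in N). \]
So the compound Poisson laws with L\'evy measures $\mu_z$ converge to the isotropic $\alpha$-stable law. The convergence theorem for infinitely divisible laws \cite[Theorem 8.7]{sato} then gives two facts. First, $\mu_z$ converges to $c_*|u|^{-d-\alpha}du$, with $c_*>0$, against bounded continuous functions that vanish near $0$. Second, $\limsup_{z\to0}\int_{|u|\le r}|u|^2\mu_z(du)\to0$ as $r\to0$.

The measure $\mu_z$ is symmetric. So, for every bounded continuous $\chi$ that is $C^2$ near $e$,
\begin{equation}\label{eq:generator}
\frac{\E\chi(e+Y(z))-\chi(e)}{F(z)}\to c_*\,I(\chi),\qquad I(\chi)=\int_N\frac{\chi(v)-\chi(e)}{|v-e|^{d+\alpha}}\,dv .
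\end{equation}
The integral converges absolutely because $\alpha<1$. It also converges absolutely for $\chi=|\cdot|^{-s}$ and for $\chi=\log|\cdot|$. Applying the inversion $v\mapsto v/|v|^2$ to the region $|v|>1$ gives
\begin{align*}
I(|\cdot|^{-s})&=\int_{|v|<1}\frac{(|v|^{-s}-1)(1-|v|^{s+\alpha-d})}{|v-e|^{d+\alpha}}\,dv>0,\\
I(\log|\cdot|)&=\int_{|v|<1}\frac{\log(1/|v|)\,(|v|^{\alpha-d}-1)}{|v-e|^{d+\alpha}}\,dv>0 .
\end{align*}
The first sign uses $s>d-\alpha$, and the second uses $\alpha<1\le d$. For large $Q$ we therefore have $I(\min\{|\cdot|^{-s},Q\})>0$. With \eqref{eq:rv} and \eqref{eq:generator}, this proves the second assertion.

\emph{Step 4: the logarithmic singularity.} Write $e+Y(z)=e+\A'A_0z$, where $\A'$ is a copy of $\A_\infty$ independent of $A_0$. If $|e+Y(z)|\le\frac12$, then $\|\A'\||z|\ge c$. Step 3 gives $\Pr(|Y(z)|\ge1)\le CM(|z|)$ for small $z$. Applying this to a basis gives $\Pr(\|\A'\||z|\ge c)\le CM(|z|)$. By \eqref{eq:first} and \eqref{eq:rv},
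\[ \Pr\big(|e+Y(z)|\le r\big)\le C\sqrt r\,F(z)\qquad(r\le\tfrac12). \]
Let $\chi_j$ be $\log|\cdot|$ truncated to the range $[-j,j]$. Integrating the last bound gives
\[ \E\log|e+Y(z)|\ge\E\chi_j(e+Y(z))-Ce^{-j/2}F(z). \]
As $j\to\infty$, $I(\chi_j)\to I(\log|\cdot|)>0$. So \eqref{eq:generator} yields $\E\log|e+Y(z)|\ge cF(z)$ for small $z$. The first assertion now follows from \eqref{eq:rv}.
\end{proof}

\section{Conclusion}

At a degenerate convex \Loj{} minimizer, the first moment of the linearized iteration decides whether SZGD converges. Above that threshold, heavy-tailed bursts prevent convergence. When there are few flat directions, the same bursts bring the best iterate to the minimizer faster than the \Loj{} rate.

Several cases remain open. We have not treated the critical step $\eta=\eta_1$ or non-isolated minimizers, and we have not shown that the exponent $\kappa$ is sharp. For minimizers that are neither regular nor locally convex, Theorem \ref{thm:threshold}(b) applies, but we do not know whether $\eta<\eta_1$ is sufficient for convergence.

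\begin{thebibliography}{99}\small
\bibitem{ap} J. Altschuler, P. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.
\bibitem{ab} H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116, 2009.
\bibitem{adr} J.-F. Aujol, C. Dossal, A. Rondepierre. Optimal convergence rates for Nesterov acceleration. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{vbe} B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{bs} P. Baxendale, D. Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields} 80, 1988.
\bibitem{ce} D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209.
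\bibitem{ddj} D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.
\bibitem{dh} B. Derrida, H. J. Hilhorst. Singular behaviour of certain infinite products of random $2\times2$ matrices. \emph{J. Phys. A} 16, 1983.
\bibitem{fest} J.-B. Fest, A. Repetti, E. Chouzenoux. A stochastic use of the Kurdyka--\Loj{} property. arXiv:2302.06447.
\bibitem{ggg} G. Genovese, G. Giacomin, R. L. Greenblatt. Singular behavior of the leading Lyapunov exponent of a product of random $2\times2$ matrices. arXiv:1602.03633.
\bibitem{glp} Y. Guivarc'h, \'E. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52, 2016.
\bibitem{gsz} M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli, L. Zhu. The heavy-tail phenomenon in SGD. arXiv:2006.04740.
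\bibitem{kesten} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 1973.
\bibitem{kozak} D. Kozak, C. Molinari, L. Rosasco, L. Tenorio, S. Villa. Zeroth-order optimization with orthogonal random directions. \emph{Math. Program.} 199, 2023.
\bibitem{loj} S. \Loj. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, 1963.
\bibitem{mm} R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. arXiv:2306.07850.
\bibitem{ns} Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.} 17, 2017.
\bibitem{sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{song} M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669.
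\bibitem{wf} T. Wang, Y. Feng. Convergence rates of stochastic zeroth-order gradient descent for \Loj{} functions. arXiv:2210.16997.
\bibitem{wme} L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. \emph{NeurIPS}, 2018.
\bibitem{yang} Z. Yang, L. Jiang, T. Liu, M.-C. Yue. An error bound-based convergence analysis framework for a class of randomized algorithms. arXiv:2603.17438.
\bibitem{ziyin} L. Ziyin, B. Li, T. Galanti, M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.
\end{thebibliography}

\end{document}
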